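# On the Optimal Dimension of Random Fourier Features for Preserving Kernel Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFF) give an explicit, data-oblivious embedding for shift-invariant kernels. Cheng, Jiang, Wei and Wei (ICLR'23) proved that for analytic kernels, $O(\varepsilon^{-2}\log\frac n\delta+\varepsilon^{-1}\log^3\frac n\delta)$ features preserve the kernel distances of $n$ points within relative error $\varepsilon$, with probability $1-\delta$. We determine the required number of features for every shift-invariant kernel that vanishes at infinity. Our upper and lower bounds match up to kernel-dependent constant factors in $\varepsilon$ and $\delta$. For analytic kernels they give $O(\varepsilon^{-2}\log\frac n\delta+\varepsilon^{-1}\log^2\frac1\delta)$, which is tight for the Cauchy kernel and holds only for analytic kernels. At fixed confidence, the Johnson–Lindenstrauss dimension $O(\varepsilon^{-2}\log n)$ is attained exactly when the kernel is $C^4$. For kernel $k$-means, the same bounds hold with $k+1$ in place of $n$. We also give matching bounds with constants independent of the input dimension. Finally, reweighting the features gives dimension $O(\varepsilon^{-2}\log\frac n\delta)$ for every $C^2$ kernel.

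## 1 Introduction

We ask how many random Fourier features (Rahimi & Recht, 2007) are needed to preserve the kernel distance with relative error. A shift-invariant kernel $K$ on $\mathbb R^d$ has a feature mapping $\varphi$ into a Hilbert space, with $\langle\varphi(x),\varphi(y)\rangle=K(x-y)$. Its *kernel distance* is
$$\operatorname{dist}_\varphi(x,y)=\|\varphi(x)-\varphi(y)\|.$$
RFF replaces $\varphi$ by an explicit mapping $\pi:\mathbb R^d\to\mathbb R^{2D}$, built from $D$ independent copies of a frequency $\omega$ drawn from the spectral measure of $K$ (see Section 2). A relative error guarantee for $\pi$ is a kernel analogue of the lemma of Johnson & Lindenstrauss (1984), and it allows Euclidean approximation algorithms to be run in the feature space.

Chen & Phillips (2017) initiated this study for the Gaussian kernel. Cheng et al. (2023) showed that no such guarantee holds for the Laplacian kernel. Their main theorem states that if $K$ is analytic at the origin, then
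$$D=O\big(\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-1}\log^3(1/\delta)\big)\tag{1}$$
suffices for one pair, with a constant depending on $K$. For $n$ points, a union bound replaces $1/\delta$ by $n^2/\delta$ in both terms. Recently, Dutta & Dutta (2026b) gave upper bounds for Gaussian scale mixtures, which include the non-analytic Matérn kernels. These works leave open the true dependence on $n$, $\varepsilon$ and $\delta$, and the class of kernels for which a polylogarithmic dimension suffices.

### 1.1 Our Contributions

We answer both questions. Throughout, a *kernel* is a continuous positive definite function $K:\mathbb R^d\to\mathbb R$ with $K(0)=1$ that vanishes at infinity. This includes every normalized kernel with a spectral density, which is the setting of Cheng et al. For a finite set $P$, let
$$\operatorname{err}(P)=\max_{x\ne y\in P}\left|\frac{\|\pi(x)-\pi(y)\|^2}{\operatorname{dist}_\varphi(x,y)^2}-1\right|.$$
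Using distances in place of their squares changes a small error by a factor of at most $3$. Let $D_K(n,\varepsilon,\delta)$ be the least $D_0$ such that $\Pr[\operatorname{err}(P)>\varepsilon]\le\delta$ whenever $D\ge D_0$ and $|P|\le n$. We always assume $n\ge2$ and $0<\delta\le1/3$.

The answer is expressed through one functional of a random variable $Z\ge0$:
$$\mathcal E_{D,\delta}(Z)=\inf\Big\{\varepsilon>0:\ D\,\mathbb E\,\Phi_\delta\Big(\frac Z{\varepsilon D}\Big)\le1\Big\},\qquad
\Phi_\delta(t)=\begin{cases}t(\delta^{-t}-1),&0\le t\le1,\\ \delta^{-1}-2+t,&t\ge1.\end{cases}$$

**Lower Bounds.** There are two obstructions. Widely separated points force a dependence on $n$, and very close points expose the tail of the spectral measure.

**Theorem 1.1 (Lower bound).** *Let $K$ be a kernel and $\varepsilon\le1/10$. Suppose that $\Pr[\operatorname{err}(P)>\varepsilon]\le\delta/(64d)$ whenever $|P|\le n$. Then $\mathbb E\|\omega\|^2<\infty$, and*
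$$\sqrt{\frac{\ln(n/\delta)}D}\le10\varepsilon,\qquad \mathcal E_{D,\delta}(\|\omega\|^2)\le5000\,\varepsilon\,\mathbb E\|\omega\|^2 .$$

**Upper Bounds.** Our main theorem says that these are the only obstructions. In particular, the tail of the spectral measure is paid for once, however many points there are.

**Theorem 1.2 (Upper bound).** *For every kernel $K$ there is a constant $C_K$ such that, for all $D$ and all $P$ with $|P|\le n$, with probability at least $1-4\delta$,*
$$\operatorname{err}(P)\le\max\Big\{4\sqrt{\frac{\ln(n/\delta)}D},\ C_K\,\mathcal E_{D,\delta}(\|\omega\|^2)\Big\}.$$

Together, the two theorems turn dimension bounds into exact smoothness conditions. We say that $K$ has *Gevrey order $s$* if it is smooth and, for some $C$, $\sup_x|\partial^\beta K(x)|\le C^{|\beta|}(|\beta|!)^s$ for all multi-indices $\beta$.

**Corollary 1.3.** *Let $\varepsilon\le1/10$ and $\delta\le1/(192d)$, and let implied constants depend on $K$.*

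*(a) $D_K=O(\varepsilon^{-2}\log\frac n\delta+\varepsilon^{-1}\log^2\frac1\delta)$ if and only if $K$ is analytic at the origin. This is the exact order for the Cauchy kernel $\prod_j(1+x_j^2)^{-1}$.*

*(b) For $s\ge1/2$, $D_K=O(\varepsilon^{-2}\log\frac n\delta+\varepsilon^{-1}\log^{2s}\frac1\delta)$ if and only if $K$ has Gevrey order $s$. Moreover, $D_K\le\operatorname{poly}(\varepsilon^{-1}\log\frac n\delta)$ if and only if $K$ has some Gevrey order.*

*(c) $D_K=O_\delta(\varepsilon^{-2}\log n)$ for every fixed $\delta$ if and only if $K\in C^4$.*

*(d) $D_K<\infty$ if and only if $K\in C^2$. In that case, for fixed $\varepsilon,\delta$ and $n\to\infty$,*
$$D_K\sim\frac{2\ln n}{I(\varepsilon)},\qquad I(\varepsilon)=\sup_\lambda\big(\lambda\varepsilon-\ln\mathbb Ee^{\lambda\cos\vartheta}\big),\quad\vartheta\text{ uniform on }[0,2\pi].$$

*(e) For the Matérn kernel of smoothness $\nu>1$, $\nu\neq2$, we have $D_K=\Theta\big(\varepsilon^{-2}\log\frac n\delta+(\varepsilon^\nu\delta)^{-1/(\nu-1)}\big)$.*

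Part (a) improves (1) already for one pair, and it removes $n$ from the second term. In part (d), the leading constant does not depend on the kernel, and $I(\varepsilon)\sim\varepsilon^2$ as $\varepsilon\to0$.

**Optimal Dimension Bound for Kernel $k$-Means.** For a partition $\mathcal C$ of $P$, let $\operatorname{cost}^\varphi(\mathcal C)=\sum_{C\in\mathcal C}\min_c\sum_{x\in C}\|\varphi(x)-c\|^2$. Define $\operatorname{cost}^\pi$ in the same way.

**Theorem 1.4 (Clustering).** *Let $K\in C^2$ and let $P$ be finite. With probability at least $1-6\delta$, every partition $\mathcal C$ of $P$ into at most $k$ clusters satisfies*
$$|\operatorname{cost}^\pi(\mathcal C)-\operatorname{cost}^\varphi(\mathcal C)|\le C_K\Big(\sqrt{\frac{\ln((k+1)/\delta)}D}+\mathcal E_{D,\delta}(\|\omega\|^2)\Big)\operatorname{cost}^\varphi(\mathcal C).$$

On $k+1$ points, preserving all such costs preserves all distances, so Theorem 1.1 gives a matching lower bound. For analytic kernels the dimension is $O(\varepsilon^{-2}\log\frac k\delta+\varepsilon^{-1}\log^2\frac1\delta)$. The bound of Cheng et al. is $O(\varepsilon^{-2}(\log^3\frac k\delta+\log^3\frac1\varepsilon))$.

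**High Input Dimension.** As in (1), the constants above depend on $K$, and hence on $d$. We next give bounds without this dependence. For $K\in C^2$ and unit vectors $u$, put
$$Z_u=\frac{\langle\omega,u\rangle^2}{\mathbb E\langle\omega,u\rangle^2},\qquad \kappa=\sup_u\mathbb EZ_u^2,\qquad A=\sup_{x\ne0,\ 0\le t\le1}\frac{1-K(tx)}{1-K(x)}.$$
The number $A$ is finite. It equals $1$ if $K$ decreases along rays, as the Gaussian, Cauchy and Matérn kernels do. The error of the *linear* map with the same frequencies is
$$\operatorname{lin}(x)=\left|\frac{\sum_{i=1}^D\langle\omega_i,x\rangle^2}{D\,\mathbb E\langle\omega,x\rangle^2}-1\right|,\qquad\operatorname{lin}(P)=\max_{x\neq y\in P}\operatorname{lin}(x-y).$$

**Theorem 1.5 (Dimension-free bounds).** *Let $K\in C^2$ and $\mathcal E^*=\sup_u\mathcal E_{D,\delta}(Z_u)$.*

*(a) If $\mathcal E^*<1/2$, each pair has error at most $140A\mathcal E^*$ with probability at least $1-3\delta$. Conversely, if each pair has error at most $\varepsilon\le1/10$ with probability at least $1-\delta/64$, then $\mathcal E^*\le5000\varepsilon$.*

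*(b) If $|P|\le n$ and $\eta=\sqrt{\kappa\ln(n/\delta)/D}\le1$, then $\operatorname{err}(P)\le CA(\operatorname{lin}(P)+\eta)$ with probability at least $1-\delta$, for an absolute constant $C$.*

For $C^4$ Gaussian scale mixtures, this yields the exact dependence on all of $n$, $d$, $D$ and $\delta$.

**Theorem 1.6 (Scale mixtures).** *Let $K(x)=\mathbb Ee^{-S\|x\|^2/2}$, where $S>0$, $\mathbb ES=1$ and $\kappa=3\mathbb ES^2<\infty$. Let $g$ be a standard normal variable independent of $S$. Put $m=\min\{d,\ln n\}$, $T=\inf\{t:D\Pr[S>t]\le\delta\}$, and*
$$r=\sqrt{\frac{\ln(n/\delta)}D}+\mathcal E_{D,\delta}(Sg^2)+\frac{mT}D .$$
*If $r\le\kappa^{-1/2}$ and $|P|\le n$, then $\operatorname{err}(P)\le C\sqrt\kappa\,r$ with probability at least $1-8\delta$. Conversely, if $\varepsilon\le1/10$ and $\Pr[\operatorname{err}(P)>\varepsilon]\le\delta/128$ whenever $|P|\le n$, then $r\le C\varepsilon$. The constant $C$ is absolute.*

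**Going beyond RFF.** The second obstruction is specific to unweighted sampling.

**Theorem 1.7 (Reweighted features).** *For every kernel $K\in C^2$ and $\varepsilon\le1$, there is a data-oblivious mapping with $O_K(\varepsilon^{-2}\log\frac n\delta)$ weighted Fourier features that has error at most $\varepsilon$ on any given $n$ points with probability at least $1-\delta$. For Gaussian scale mixtures with $\mathbb ES<\infty$, the constant can be taken independent of $d$.*

### 1.2 Related Work

The closest works are Cheng et al. (2023) and Dutta & Dutta (2026b), and Appendix D compares our results with theirs. The Gaussian kernel is also treated by Boissonnat & Dutta (2023) and Dutta & Dutta (2026a). Uniform additive bounds are known for kernel values (Sriperumbudur & Szabó, 2015) and, under exponential tail conditions, for derivatives (Chamakh et al., 2020). For $k$-means under linear maps, see Cohen et al. (2015) and Makarychev et al. (2019). Like Cohen et al., we compare all clusterings with one fixed set of centers.

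Two-sided tail estimates for sums, in terms of a truncation and an Orlicz functional, are due to Hahn & Klass (1997) and Hitczenko & Montgomery-Smith (2001); see also Latała (1997). Lemmas 3.1 and 4.1 are versions of that principle. We prove them in the form we need, by the methods of Yurinskii (1974) and Hoffmann-Jørgensen (1974). The $\log^2$ term is familiar from sub-Weibull concentration (Kuchibhotla & Chakrabortty, 2022). Our contribution is the reduction of kernel distances at all scales, and of clustering costs, to such sums with only constant loss.

## 2 Preliminaries

**Random Fourier Features.** By Bochner's theorem, $K(x)=\mathbb E\cos\langle\omega,x\rangle$ for a symmetric random vector $\omega$. With independent copies $\omega_1,\dots,\omega_D$, the RFF mapping is
$$\pi(x)=D^{-1/2}\big(\sin\langle\omega_i,x\rangle,\cos\langle\omega_i,x\rangle\big)_{i\le D}.$$
Write $\hat{\mathbb E}$ for the average over the $\omega_i$, and put
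$$\psi(x)=1-K(x),\qquad\hat\psi(x)=\hat{\mathbb E}[1-\cos\langle\omega,x\rangle].$$
The squared distances before and after embedding are $2\psi(x-y)$ and $2\hat\psi(x-y)$. We write $L=\ln(1/\delta)\ge1$, $\sigma^2=\mathbb E\|\omega\|^2$ and $\mathbb E[X;F]=\mathbb E[X\mathbf 1_F]$. The variables $\xi_i$ are independent uniform signs.

**Fact 2.1.** *There is $\gamma>0$ such that $\psi(x)\ge\gamma\min\{1,\|x\|^2\}$ for all $x$.*

*Proof.* If $\psi(x)=0$, then $K(jx)=1$ for all integers $j$, so $x=0$. Hence $\omega$ is not supported on a proper subspace, and $\mathbb E[\omega\omega^\top;\|\omega\|\le R]$ is positive definite for some $R$. For $\|x\|\le1/R$, use $1-\cos\theta\ge\theta^2/3$ on $[-1,1]$. On $\|x\|\ge1/R$, the function $\psi$ is continuous and positive and tends to $1$, so it is bounded below. ∎

Since $\psi(x)\le\min\{2,\sigma^2\|x\|^2\}$, this also gives $A<\infty$ when $\sigma<\infty$.

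**Fact 2.2.** *$K\in C^{2j}$ if and only if $\mathbb E\|\omega\|^{2j}<\infty$. It has Gevrey order $s$ if and only if $\mathbb E\exp(c\|\omega\|^{1/s})<\infty$ for some $c>0$. Order $1$ is equivalent to analyticity at the origin.*

*Proof.* The first claim is classical (Lukacs, 1970, §2.3). Differentiating under the expectation gives $|\partial^\beta K|\le\mathbb E\|\omega\|^{|\beta|}$ and $\mathbb E\|\omega\|^{2j}\le d^j\max_l|\partial_l^{2j}K(0)|$. So the Gevrey bounds, whether at the origin or everywhere, are equivalent to $\mathbb E\|\omega\|^j\le C^j(j!)^s$ for some $C$ and all $j$. This is the stated exponential moment condition. For an analytic function, Cauchy's estimates give the bounds at the origin with $s=1$, and the converse follows from Taylor's theorem. ∎

**The Error Functional.** The function $\Phi_\delta$ is continuous and increasing. Directly from its definition,
$$\Phi_\delta(t)\ge Lt^2\ \ (t\le1),\qquad\Phi_\delta(t)\ge\max\{t,\tfrac2{3\delta}\}\ \ (t\ge1),\tag2$$
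$$\Phi_\delta(t)\le2Lt^2\ \ (t\le\tfrac1L),\qquad\Phi_\delta(t)\le\min\{t/\delta,\ t^2/\delta,\ t+1/\delta\}\ \ (t\ge0).\tag3$$
The functional $\mathcal E_{D,\delta}$ is homogeneous. If $0<\mathbb EZ<\infty$, it is positive and finite, and the infimum is attained by monotone convergence. If $\mathbb EZ=\infty$, it is infinite.

**Fact 2.3.** *If $0<\alpha\le1$ and $\mathbb E\exp(2(Z/a)^\alpha)\le2$, then $\mathcal E_{D,\delta}(Z)\le C_\alpha a\big(\sqrt{L/D}+L^{1/\alpha}/D\big)$.*

*Proof.* Assume $a=1$. Since $\min\{t,1\}\le t^\alpha$, we have $\Phi_\delta(t)\le2Lt^2e^{Lt^\alpha}$. For $b\ge L^{1/\alpha}$, this gives $D\,\mathbb E\Phi_\delta(Z/b)\le2DLb^{-2}\,\mathbb E[Z^2e^{Z^\alpha}]$. The right side is at most $1$ once $b\ge C_\alpha\sqrt{DL}$. ∎

**Standard Inequalities.** Besides symmetrization and the inequalities of Hoeffding, McDiarmid and Paley–Zygmund, we use the following.

- *Bernstein.* If $0\le f\le M$ and $\mathbb Ef^2\le v$, then $|\hat{\mathbb E}f-\mathbb Ef|\le\sqrt{2v\ell/D}+M\ell/D$ with probability at least $1-2e^{-\ell}$.
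- *Lévy* (Ledoux & Talagrand, 1991, Proposition 2.3). Let $X_1,\dots,X_D$ be independent symmetric vectors in a finite-dimensional normed space, with partial sums $Q_j$. Then $\Pr[\max_j\|Q_j\|>t]$ and $\Pr[\max_i\|X_i\|>t]$ are each at most $2\Pr[\|Q_D\|>t]$.
- *Contraction* (ibid., Theorem 4.12). If the $h_i$ are $1$-Lipschitz and vanish at $0$, then $\mathbb E\sup_t|\sum_i\xi_ih_i(t_i)|\le2\,\mathbb E\sup_t|\sum_i\xi_it_i|$, where $t$ ranges over any bounded set.
- *VC bound.* If a class $\mathcal S$ has VC dimension at most $v\ge1$, then $\mathbb E\sup_{F\in\mathcal S}|\sum_i\xi_ia_i\mathbf 1_F(w_i)|\le C\sqrt v\,\|a\|_2$ for all points $w_i$ and reals $a_i$. This is Dudley's entropy bound combined with the covering bound for VC classes (Vershynin, 2018, Theorems 8.1.3 and 8.3.18), applied to the measure with weights $a_i^2/\|a\|_2^2$.

## 3 Upper Bounds

We first prove Theorem 1.2. We then treat clustering in Section 3.2 and high input dimension in Section 3.3.

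### 3.1 Proof of Theorem 1.2: Preserving All Pairwise Distances

The idea is to control all short distances by one event, so that only the long distances enter a union bound.

**Lemma 3.1.** *Let $\omega_1,\dots,\omega_D$ be i.i.d. in any probability space, and let $B,V\ge1$. Let $\mathcal F$ be a countable family of functions with $0\le f\le Z$, such that every finite sequence $(w_i)$ satisfies*
$$\mathbb E_\xi\sup_{f\in\mathcal F}\Big|\sum_i\xi_if(w_i)\Big|\le V\Big(\sum_iZ(w_i)^2\Big)^{1/2}.\tag4$$
*If $D\,\mathbb E\Phi_\delta(Z/b)\le B$, then $\sup_f|\hat{\mathbb E}f-\mathbb Ef|\le5BVb/D$ with probability at least $1-3B\delta$.*

The proof is in Appendix A. A single function satisfies (4) with $V=1$.

**Lemma 3.2.** *If $K\in C^2$, then with probability at least $1-3\delta$,*
$$|\hat\psi(x)-\psi(x)|\le Cd^{3/2}\,\mathcal E_{D,\delta}(\|\omega\|^2)\,\|x\|^2\qquad\text{for all }x\in\mathbb R^d .$$

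*Proof.* Let $f_x(w)=(1-\cos\langle w,x\rangle)/\|x\|^2$ and $Z(w)=\|w\|^2$, so that $0\le f_x\le Z$. By continuity, it suffices to consider rational $x\neq0$.

The function $h(s)=(1-\cos s)/s^2$ is smooth and vanishes at infinity, where $h'(s)=O(s^{-2})$. So $h'$ is integrable. With $u=x/\|x\|$,
$$f_x(w)=\langle w,u\rangle^2h(|\langle w,x\rangle|)=-\int_0^\infty h'(s)\,\langle w,u\rangle^2\,\mathbf 1\{|\langle w,x\rangle|\le s\}\,ds .$$
The length of $x$ now enters only through the indicator of a slab. Slabs are intersections of two halfspaces, so they form a class $\mathcal S$ of VC dimension $O(d)$. Expanding $\langle w,u\rangle^2$ in coordinates gives
$$\sup_x\Big|\sum_i\xi_if_x(w_i)\Big|\le\|h'\|_1\sum_{j,l\le d}\ \sup_{F\in\mathcal S}\Big|\sum_i\xi_iw_{ij}w_{il}\mathbf 1_F(w_i)\Big|.$$
By the VC bound and Cauchy–Schwarz, the expectation of the right side is at most
$$C\sqrt d\sum_{j,l}\Big(\sum_iw_{ij}^2w_{il}^2\Big)^{1/2}\le Cd^{3/2}\Big(\sum_i\|w_i\|^4\Big)^{1/2}.$$
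Apply Lemma 3.1 with $B=1$ and $b=D\,\mathcal E_{D,\delta}(Z)$. ∎

*Proof of Theorem 1.2.* If $K\notin C^2$, the bound is infinite. Otherwise choose $R\ge1$ such that $K(x)\le1/2$ for $\|x\|>R$.

For $\|x\|\le R$, Fact 2.1 gives $\psi(x)\ge\gamma\|x\|^2/R^2$. So on the event of Lemma 3.2, all pairs at distance at most $R$ have error at most $Cd^{3/2}R^2\gamma^{-1}\mathcal E_{D,\delta}(\|\omega\|^2)$.

For the other pairs, let $t=2\sqrt{\ln(n/\delta)/D}$. By Hoeffding's inequality, all of them satisfy $|\hat\psi-\psi|\le t$, except with probability $n^2e^{-Dt^2/2}\le\delta$. Since $\psi\ge1/2$ on these pairs, their error is at most $2t$. ∎

### 3.2 Proof of Theorem 1.4: Kernel Clustering

We use the identity
$$\operatorname{cost}^\varphi(\mathcal C)=\sum_{C\in\mathcal C}\frac1{|C|}\sum_{x,y\in C}\psi(x-y),$$
and its analogue for $\pi$ with $\hat\psi$.

*A lower bound on the cost.* Choose $k$ closed unit balls, with centers $a_1,\dots,a_k$, that cover as many points of $P$ as possible. Let $U$ be the set of uncovered points, and let $W=|U|$. Every cluster $C$ contains a point $c$ for which $\sum_{x\in C}\psi(x-c)$ is at most the cost of $C$. The unit balls around these points miss at least $W$ points. By Fact 2.1,
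$$\operatorname{cost}^\varphi(\mathcal C)\ge\gamma W\quad\text{for every }\mathcal C.\tag5$$

*The good event.* Let $G(z)=\sup_{\|v\|\le2}|\hat\psi(z+v)-\psi(z+v)|$. Symmetrize, and apply contraction to $t\mapsto\cos(\langle\omega_i,z\rangle+t)-\cos\langle\omega_i,z\rangle$. This gives $\mathbb EG(z)\le(2+8\sigma)/\sqrt D$. Put
$$\eta=\frac{2+8\sigma+\sqrt{2\ln(k^2/\delta)}}{\sqrt D},\qquad H(z)=(G(z)-\eta)_+ .$$
McDiarmid's inequality gives $\Pr[H(z)>t]\le\delta k^{-2}e^{-Dt^2/2}$ for $t\ge0$. Hence $\mathbb EH(z)\le\delta\eta/k^2$ and $\mathbb EH(z)^2\le\delta\eta^2/k^2$. By a union bound and Markov's inequality, each of the following fails with probability at most $\delta$:
$$H(a_i-a_j)=0\ \text{ for all }i,j,\qquad\sum_{x\in U}\sum_jH(x-a_j)\le\eta W,\qquad\sum_{x,y\in U}H(x-y)^2\le\frac{\eta^2W^2}k .$$
Assume all three, together with the event of Lemma 3.2.

*Summing the errors.* Let $\varepsilon=\gamma^{-1}\big(\eta+Cd^{3/2}\mathcal E_{D,\delta}(\|\omega\|^2)\big)$. Define a symmetric function $J$ on $P\times P$ by
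$$J(x,y)=\begin{cases}0,&x,y\notin U,\\ \sum_jH(x-a_j),&x\in U,\ y\notin U,\\ H(x-y),&x,y\in U.\end{cases}$$
Then $|\hat\psi(x-y)-\psi(x-y)|\le\varepsilon\psi(x-y)+J(x,y)$. For $\|x-y\|\le1$, this follows from Lemma 3.2. Otherwise $\psi(x-y)\ge\gamma$, and the left side is at most $\eta+J(x,y)$, because each covered point lies within distance $1$ of a center.

In $\sum_C|C|^{-1}\sum_{x,y\in C}J(x,y)$, the pairs with exactly one point in $U$ contribute at most $2\eta W$. By two applications of Cauchy–Schwarz, the pairs inside $U$ contribute at most
$$\sum_C\Big(\sum_{x,y\in C\cap U}H(x-y)^2\Big)^{1/2}\le\sqrt k\,\Big(\sum_{x,y\in U}H(x-y)^2\Big)^{1/2}\le\eta W .$$
By (5), the total error is at most $(\varepsilon+3\eta/\gamma)\operatorname{cost}^\varphi(\mathcal C)$. ∎

### 3.3 Upper Bounds in High Input Dimension

Let $Y_x=(1-\cos\langle\omega,x\rangle)/\psi(x)$. A pair with difference $x$ has error $|\hat{\mathbb E}Y_x-1|$. Define $\tau_u>0$ by $\mathbb E\min\{Z_u,\tau_u\}=1/2$, so that
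$$\mathbb E[Z_u;Z_u>\tau_u]\ge1/2.\tag6$$

**Lemma 3.3.** *Let $x\ne0$ and $u=x/\|x\|$. Either $Y_x\le28AZ_u$ for all $\omega$, or $Y_x\le28A\tau_u$ for all $\omega$.*

*Proof.* With $\theta=\langle\omega,x\rangle$, we have
$$A\psi(x)\ge\int_0^1\psi(sx)\,ds=\mathbb E\Big[1-\frac{\sin\theta}\theta\Big]\ge\frac17\,\mathbb E\min\{1,\theta^2\}.$$
Also $1-\cos\theta\le2\min\{1,\theta^2\}$. Setting $t=1/\mathbb E\theta^2$, we obtain
$$Y_x\le14A\,\frac{\min\{Z_u,t\}}{\mathbb E\min\{Z_u,t\}}.$$
If $t\ge\tau_u$, the denominator is at least $1/2$. If $t<\tau_u$, it is at least $t/(2\tau_u)$, by concavity in $t$. ∎

*Proof of the upper bound in Theorem 1.5(a).* In the first case of Lemma 3.3, apply Lemma 3.1 to the single function $Y_x$, with $Z=28AZ_u$.

In the second case, let $\varepsilon=\mathcal E^*$ and $b=\varepsilon D$. By (2) and (6),
$$1\ge D\,\mathbb E\Phi_\delta(Z_u/b)\ge\frac{\min\{L\tau_u/b,1\}}{2\varepsilon}.$$
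Since $\varepsilon<1/2$, we get $\tau_u\le2\varepsilon^2D/L$. Thus $Y_x\le M:=56A\varepsilon^2D/L$, and $\mathbb EY_x^2\le M$. Bernstein's inequality with $\ell=L$ bounds the error by $\sqrt{112A}\,\varepsilon+56A\varepsilon^2\le40A\varepsilon$. ∎

*Proof of Theorem 1.5(b).* We apply Bernstein's inequality at most twice per pair, with $\ell=3\ln(n/\delta)$. The total failure probability is at most $\delta$.

By (6), $\tau_u\le2\kappa$. In the second case of Lemma 3.3, both $Y_x$ and $\mathbb EY_x^2$ are therefore at most $56A\kappa$, and the error is $O(A\eta)$.

In the first case, let $F=\{Z_u\le\kappa/\eta\}$, so that $\mathbb E[Z_u;F^c]\le\eta$. Bernstein's inequality gives
$$|(\hat{\mathbb E}-\mathbb E)[Z_u;F]|\le6\eta,\qquad|(\hat{\mathbb E}-\mathbb E)[Y_x;F]|\le168A\eta .$$
The first bound implies
$$\hat{\mathbb E}[Z_u;F^c]=(\hat{\mathbb E}Z_u-1)+\mathbb E[Z_u;F^c]-(\hat{\mathbb E}-\mathbb E)[Z_u;F]\le\operatorname{lin}(x)+7\eta .$$
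Hence $\hat{\mathbb E}[Y_x;F^c]$ and $\mathbb E[Y_x;F^c]$ both lie in $[0,28A(\operatorname{lin}(x)+7\eta)]$. Together with the second bound, this proves the claim. ∎

*Proof of the upper bound in Theorem 1.6.* Here $\omega=\sqrt S\,\mathbf g$ for a standard Gaussian vector $\mathbf g$. Thus $A=1$, and each $Z_u$ has the law of $Sg^2$. By Theorem 1.5(b), it suffices to bound $\operatorname{lin}(P)$.

There is a fixed set $N$ of at most $e^{3m}$ unit vectors with $\operatorname{lin}(P)\le2\max_{u\in N}\operatorname{lin}(u)$. If $\ln n\le d$, take the directions of the pairs. Otherwise take a $\frac14$-net of the sphere of size at most $9^d$. This works because, on the sphere, $\operatorname{lin}$ is the absolute value of a quadratic form.

Let $Z_u'=Z_u\mathbf 1\{S\le T\}$, $\delta'=\delta e^{-3m}$ and $b=12\sqrt\kappa\,rD$. The definition of $\Phi$ gives
$$\Phi_{\delta'}(t)\le e^{3mt}\big(\Phi_\delta(t)+3mt^2\big).$$
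Writing $g=\langle\mathbf g,u\rangle$, we have $3mZ_u'/b\le g^2/4$, since $b\ge12mT$. The identity $\mathbb E[e^{g^2/4}f(g)]=\sqrt2\,\mathbb Ef(\sqrt2g)$ now yields
$$D\,\mathbb E\Phi_{\delta'}(Z'_u/b)\le\sqrt2\Big(D\,\mathbb E\Phi_\delta(2Sg^2/b)+\frac{12m\kappa D}{b^2}\Big)\le\sqrt2\Big(1+\frac1{12}\Big)<2 .$$
Apply Lemma 3.1 with $\delta'$ and $B=2$, and take a union bound over $N$. Except with probability $6\delta$, we have $|(\hat{\mathbb E}-\mathbb E)Z_u'|\le10b/D$ for all $u\in N$.

Except with probability $\delta$, no sampled scale exceeds $T$, and then $\hat{\mathbb E}Z_u'=\hat{\mathbb E}Z_u$. Finally, $1-\mathbb EZ_u'=\mathbb E[S;S>T]\le\sqrt{\kappa\delta/D}$ by Cauchy–Schwarz. So $\operatorname{lin}(P)\le C\sqrt\kappa\,r$ with probability at least $1-7\delta$. ∎

## 4 Lower Bounds

We need a converse to Lemma 3.1, and a lemma on distant points.

**Lemma 4.1.** *Let $Z\ge0$, $\mathbb EZ=1$ and $\sqrt{L/D}\le\varepsilon\le1$. If $\Pr[|\hat{\mathbb E}Z-1|>\varepsilon]\le\delta/64$, then $\mathcal E_{D,\delta}(Z)\le500\varepsilon$.*

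The proof is in Appendix B.

**Lemma 4.2.** *Let $\varepsilon\le1/10$, and suppose that $\Pr[\operatorname{err}(P)>\varepsilon]\le\delta/64$ whenever $|P|\le n$. Then $\varepsilon^2D>1/4$ and $100\varepsilon^2D\ge\ln(n/\delta)$.*

*Proof.* Let $x_j=t^je_1$, where $t\to\infty$. The joint law of the phases $\langle\omega,x_j\rangle \bmod 2\pi$ has Fourier coefficients $K(\sum_jz_jx_j)$. These tend to $0$ for every nonzero integer vector $z$. So the phases converge in law to independent uniform angles, while $\psi(x_j)\to1$.

Let $Q$ be the sum of the cosines of $D$ independent uniform angles, and let $q=\Pr[|Q|>\varepsilon D]$. The portmanteau theorem, applied to $P=\{0,x_1,\dots,x_{n-1}\}$, gives $1-(1-q)^{n-1}\le\delta/64$. Hence $q\le\delta/(16n)$.

We have $\mathbb EQ^2=D/2$ and $\mathbb EQ^4\le3(\mathbb EQ^2)^2$. By Paley–Zygmund, $\Pr[Q^2>D/4]\ge1/12>q$. Therefore $\varepsilon^2D>1/4$.

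Next let $M(\lambda)=\mathbb Ee^{\lambda\cos\vartheta}=\sum_j(\lambda^2/4)^j/(j!)^2$. It satisfies $M(\lambda)\le e^{\lambda^2/4}$ for all $\lambda$, and $M(\lambda)\ge e^{\lambda^2/5}$ for $|\lambda|\le1$. With $\lambda=10\varepsilon$, Paley–Zygmund gives
$$\Pr\big[e^{\lambda Q}>\tfrac12M(\lambda)^D\big]\ge\tfrac14M(2\lambda)^{-D}\ge\tfrac14e^{-100\varepsilon^2D}.$$
On this event, $Q/D>2\varepsilon-\ln2/(10\varepsilon D)>\varepsilon$. So $\frac14e^{-100\varepsilon^2D}\le q\le\delta/(16n)$. ∎

*Proof of Theorem 1.1.* Suppose that $\mathbb E\langle\omega,u\rangle^2=\infty$ for some $u$. By Fatou's lemma, $\psi(tu)/t^2\to\infty$ as $t\to0$, while $\hat\psi(tu)/t^2$ stays bounded for every draw. Then $\operatorname{err}(\{0,tu\})\to1$, contrary to the hypothesis. (Dutta & Dutta (2026b) use this argument for scale mixtures.) So $\sigma<\infty$.

Dominated convergence now gives $\psi(tx)/t^2\to\mathbb E\langle\omega,x\rangle^2/2$. Hence $\operatorname{err}(tP)\to\operatorname{lin}(P)$ for every draw, and by Fatou's lemma,
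$$\Pr[\operatorname{lin}(P)>\varepsilon]\le\liminf_{t\to0}\Pr[\operatorname{err}(tP)>\varepsilon].\tag7$$
The variable $Z=\|\omega\|^2/\sigma^2$ is a convex combination of $Z_{e_1},\dots,Z_{e_d}$. By (7) and a union bound, $\Pr[|\hat{\mathbb E}Z-1|>\varepsilon]\le\delta/64$. Lemma 4.2 gives the first inequality of the theorem. It also allows us to apply Lemma 4.1 with $10\varepsilon$, which gives the second. ∎

*Proof of the converses in Theorems 1.5(a) and 1.6.* Applying the last argument to a single $Z_u$ needs no union bound, and it gives $\mathcal E^*\le5000\varepsilon$. Together with Lemma 4.2, this also bounds the first two terms of $r$.

For the third term, let $j=\min\{d,\lfloor\log_2n\rfloor\}\ge m/2$. Let $N$ consist of the $2^{j-1}\le n-1$ unit vectors $(1,\pm1,\dots,\pm1,0,\dots,0)/\sqrt j$. Then
$$\max_{u\in N}Z_u=\frac Sj\Big(\sum_{l\le j}|\mathbf g_l|\Big)^2 .$$
The sum has mean $j\sqrt{2/\pi}$ and second moment at most $j^2$. By Paley–Zygmund, $\max_uZ_u\ge Sm/13$ with probability at least $1/7$, conditionally on $S$.

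By (7), $\Pr[\max_{u\in N}\operatorname{lin}(u)>\varepsilon]\le\delta/128$. Lemma 4.2 gives $\varepsilon D\ge1$, so Lemma B.1 yields $D\Pr[\max_uZ_u>4\varepsilon D]\le\delta/8$. Hence $D\Pr[S>52\varepsilon D/m]\le\delta$, which means that $mT/D\le52\varepsilon$. ∎

**Remark 4.3 (The Cauchy kernel in high dimension).** For $K(x)=\prod_j(1+x_j^2)^{-1}$ and $\|x\|<1$,
$$\mathbb E\cosh\langle\omega,x\rangle=\prod_j(1-x_j^2)^{-1}\le(1-\|x\|^2)^{-1}.$$
So Fact 2.3 applies to every $Z_u$, with $\alpha=1/2$ and an absolute $a$. By Theorem 1.5(a) and a union bound, $D_K=O(\varepsilon^{-2}\log\frac n\delta+\varepsilon^{-1}\log^2\frac n\delta)$ with an absolute constant.

This is tight for $d\ge n-1$ and small $\varepsilon,\delta$. Indeed, the pairs $(0,te_j)$ have independent errors, so each may fail with probability at most $2\delta/(n-1)$. Corollary 1.3(a) in dimension one then applies.

## 5 Beyond RFF: Reweighted Features

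Importance sampling of frequencies is a standard tool for other error measures (Bach, 2017; Avron et al., 2017). For kernel distances, a weight that grows like the squared length of the frequency suffices.

*Proof of Theorem 1.7.* Let $\rho(\omega)=\frac12(1+\|\omega\|^2/\sigma^2)$. Sample the frequencies from the law with density $\rho$ relative to the spectral measure. Divide the two coordinates belonging to $\omega_i$ by $\sqrt{\rho(\omega_i)}$.

For a pair with difference $x$, the ratio of squared distances is an average of independent copies of $Y_x/\rho$, which has mean $1$ under the new law. By Fact 2.1, this variable is at most $\sigma^2/\gamma$ if $\|x\|\le1$, and at most $4/\gamma$ otherwise. Bernstein's inequality and a union bound prove the first claim.

For a scale mixture, rescale so that $\mathbb ES=1$, and reweight only $S$, using $\rho=(1+S)/2$. Then $Y_x/\rho\le\max\{4,\langle\mathbf g,u\rangle^2\}/\gamma$, where $u=x/\|x\|$. The vector $\mathbf g$ remains standard Gaussian, and $\gamma$ depends only on the law of $S$. Apply Fact 2.3 with $\alpha=1$, then Lemma 3.1 and a union bound. ∎

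# Appendices

## A Proof of Lemma 3.1

Rescale so that $b=1$. Let $\bar Z=Z\mathbf 1\{Z\le1\}$ and $\bar f=f\mathbf 1\{Z\le1\}$. The hypothesis and (2) give
$$D\Pr[Z>1]\le\tfrac32B\delta,\quad D\,\mathbb E[Z;Z>1]\le B,\quad D\,\mathbb E[\bar Z(e^{L\bar Z}-1)]\le B,\quad D\,\mathbb E\bar Z^2\le B .$$
Put $F=D\sup_f|\hat{\mathbb E}\bar f-\mathbb E\bar f|$. Symmetrize, and apply (4) to the samples with $Z\le1$. This gives $\mathbb EF\le2V\sqrt B$.

Let $F^{(i)}$ be $F$ with $\omega_i$ replaced by an independent copy $\omega_i'$. The Doob martingale differences of $F$ are $d_i=\mathbb E[F-F^{(i)}\mid\omega_1,\dots,\omega_i]$. Given $\omega_1,\dots,\omega_{i-1}$, the variable $F-F^{(i)}$ is symmetric. Its absolute value is at most $\max\{\bar Z(\omega_i),\bar Z(\omega_i')\}$. By Jensen's inequality and the bound $\cosh s-1\le s(e^s-1)/2$ for $s\ge0$,
$$\mathbb E[e^{Ld_i}\mid\omega_1,\dots,\omega_{i-1}]\le1+2\,\mathbb E[\cosh(L\bar Z)-1]\le1+LB/D .$$
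Thus $\mathbb Ee^{L(F-\mathbb EF)}\le e^{LB}$, and so $\Pr[F>\mathbb EF+B+1]\le\delta$.

Except with probability $\frac32B\delta$, no sample has $Z>1$. Hence, with probability at least $1-3B\delta$,
$$D\sup_f|\hat{\mathbb E}f-\mathbb Ef|\le F+D\,\mathbb E[Z;Z>1]\le2V\sqrt B+2B+1\le5BV.\qquad∎$$

## B Proof of Lemma 4.1

We first bound the largest summand.

**Lemma B.1.** *Let $(Z_u)_{u\in N}$ be finitely many nonnegative variables of mean $1$, and let $\varepsilon D\ge1$. If $\Pr[\max_u|\hat{\mathbb E}Z_u-1|>\varepsilon]\le p\le1/8$, then $D\Pr[\max_uZ_u>4\varepsilon D]\le16p$.*

*Proof.* Let $X=(Z_u-Z'_u)_u$, where $Z'$ is an independent copy of $Z$. A sum of $D$ independent copies of $X$ has $\ell_\infty$-norm above $2\varepsilon D$ with probability at most $2p$. By Lévy's inequality, $q=\Pr[\|X\|_\infty>2\varepsilon D]$ satisfies $1-(1-q)^D\le4p$. So $Dq\le8p$.

Given $Z$, choose $u$ maximizing $Z_u$. Then $Z_u'\le2\le2\varepsilon D$ with probability at least $1/2$. Hence $\Pr[\max_uZ_u>4\varepsilon D]\le2q$. ∎

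*Proof of Lemma 4.1.* Let $p=\delta/64$ and $a=2\varepsilon D$. The assumptions give $D\ge L$, $a^2\ge4LD$ and $a\ge2L$. By Lemma B.1,
$$D\Pr[Z>2a]\le16p=\delta/4.\tag8$$

*An exponential moment.* Let $X_i=Z_i-Z_i'$ be the symmetrized samples, so that $\Pr[|\sum_iX_i|>a]\le2p$. Let $\tilde X_i=X_i\mathbf 1\{|X_i|\le2a\}$, with partial sums $Q_j$. The variable $2\tilde X_i-X_i$ has the same law as $X_i$. Therefore $\Pr[|Q_D|>a]\le4p$, and Lévy's inequality gives $\Pr[\max_j|Q_j|>a]\le8p\le\delta$.

Restart the walk whenever it has moved by more than $a$ since the last restart. At that time it has moved by at most $3a$. By the strong Markov property, there are at least $j$ restarts with probability at most $\delta^j$. So $\Pr[|Q_D|>3aj]\le\delta^j$. With $\lambda=L/(6a)$,
$$(\mathbb E\cosh\lambda\tilde X_1)^D=\mathbb Ee^{\lambda Q_D}\le\sum_{j\ge0}e^{L(j+1)/2}e^{-Lj}\le e^{2L}.$$
Since $L\le D$, it follows that $\mathbb E[\cosh\lambda\tilde X_1-1]\le7L/D$.

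Put $w=LZ/(12a)$. If $4\le Z\le2a$ and $Z'\le2$, then $\lambda\tilde X\ge w$, and the event $Z'\le2$ has probability at least $1/2$. If $Z<4$, then $w\le1/6$ and $\cosh w-1\le w^2\le L/D$. Together these give
$$D\,\mathbb E[\cosh w-1;Z\le2a]\le15L.\tag9$$

*The mean of the tail.* By (9), $D\,\mathbb E[Z^2;Z\le2a]\le4320a^2$. By Chebyshev's inequality, $\sum_iZ_i\mathbf 1\{Z_i\le2a\}$ is within $100a$ of its mean with probability above $1/2$. By (8) and the hypothesis, it is within $a$ of $D$ with probability at least $1-17p>1/2$. The two events intersect, so
$$D\,\mathbb E[Z;Z>2a]\le101a.\tag{10}$$

*Conclusion.* Let $b=250a=500\varepsilon D$. On $\{Z\le2a\}$, the number $v=LZ/b$ satisfies $2v\le w/10$, and so
$$L\,\Phi_\delta(Z/b)=v(e^v-1)\le2\sinh^2v=\cosh2v-1\le\frac{\cosh w-1}{100}.$$
On $\{Z>2a\}$, use $\Phi_\delta(t)\le t+1/\delta$. By (8), (9) and (10),
$$D\,\mathbb E\Phi_\delta(Z/b)\le\frac{15}{100}+\frac{101}{250}+\frac14<1.\qquad∎$$

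## C Proof of Corollary 1.3

Let $Z=\|\omega\|^2$. Upper bounds follow from Theorem 1.2 with $\delta/4$ in place of $\delta$. For lower bounds, suppose that $D$ features achieve error $\varepsilon$ with failure probability $\delta/(64d)$. Theorem 1.1 gives $D=\Omega(\varepsilon^{-2}\log\frac n\delta)$. Together with (2), it also gives, for $b=5000\sigma^2\varepsilon D$,
$$D\Pr[Z>b]\le\tfrac32\delta,\qquad\mathbb E[Z^2;Z\le b]\le b^2/D.\tag{11}$$
Changing $\delta$ by the factor $64d$ affects only the implied constants.

**Parts (a) and (b).** If $K$ has Gevrey order $s$, use Fact 2.2 and then Fact 2.3 with $\alpha=1/(2s)$.

Conversely, suppose that $D=O(L^{2s})$ suffices for $n=2$ and $\varepsilon=1/10$. Then (11) gives $\Pr[Z>CL^{2s}]\le2e^{-L}$ for all $L\ge\ln3$. By Fact 2.2, $K$ has Gevrey order $s$. This argument also covers any polylogarithmic bound, and the case $s=1$ is the equivalence in (a).

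For the Cauchy kernel, the coordinates of $\omega$ are Laplace variables, so $\Pr[Z>b]\ge e^{-\sqrt b}$. Then (11) forces $\varepsilon D=\Omega(L^2)$.

**Part (c).** By (3), $\mathcal E_{D,\delta}(Z)\le\sqrt{\mathbb EZ^2/(\delta D)}$, which proves sufficiency. Conversely, fix $n$ and $\delta$, take $D=\lceil C\varepsilon^{-2}\rceil$, and let $\varepsilon\to0$. Then $b\to\infty$ while $b^2/D$ stays bounded. So (11) gives $\mathbb EZ^2<\infty$.

**Part (d).** Necessity of $C^2$ is part of Theorem 1.1. If $\mathbb EZ<\infty$, then (3) and dominated convergence give, for each $\varepsilon>0$,
$$D\,\mathbb E\Phi_\delta\Big(\frac Z{\varepsilon D}\Big)\le\frac1\delta\,\mathbb E\min\Big\{\frac Z\varepsilon,\frac{Z^2}{\varepsilon^2D}\Big\}\to0\qquad(D\to\infty).$$
So $\mathcal E_{D,\delta}(Z)\to0$, and $D_K$ is finite.

For the asymptotic upper bound, fix $\varepsilon'<\varepsilon$ and $\eta>0$. As $\|x\|\to\infty$, we have $K(x)\to0$, and the phase $\langle\omega,x\rangle\bmod2\pi$ converges in law to a uniform angle. By Chernoff's bound, there is therefore an $R$ such that, for all $D$, each pair at distance above $R$ fails with probability at most $2e^{-D(I(\varepsilon')-\eta)}$. By Lemma 3.2, all closer pairs succeed with probability at least $1-\delta/2$ once $D$ exceeds a threshold independent of $n$. Take a union bound, and let $\varepsilon'\to\varepsilon$ and $\eta\to0$. Since $I$ is continuous on $[0,1)$, we get $D_K\le(2+o(1))\ln n/I(\varepsilon)$.

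For the lower bound, take $n$ points as in Lemma 4.2 and pass to the limit of independent uniform phases. The $\binom n2$ failure events are then pairwise independent. By Cramér's theorem, each has probability $q=e^{-D(I(\varepsilon)+o(1))}$. By Chebyshev's inequality, the probability that none occurs is at most $1/(\binom n2q)$. This tends to $0$ for $D=\lfloor(2-\eta)\ln n/I(\varepsilon)\rfloor$. The portmanteau theorem transfers the failure to actual point sets.

**Part (e).** After rescaling, $Z$ has density proportional to $z^{d/2-1}(1+z)^{-\nu-d/2}$. So $\Pr[Z>b]=\Theta((1+b)^{-\nu})$, and (11) gives the lower bound.

For the upper bound, $Z/b$ has density at most $Cb^{-\nu}t^{-\nu-1}$. Split $\mathbb E\Phi_\delta(Z/b)$ into three ranges.

- On $[0,1/L]$, (3) gives $O(Lb^{-2})$ if $\nu>2$, and $O(Lb^{-\nu})$ if $\nu<2$.
- On $[1/L,1]$, the integrand is at most $Cb^{-\nu}e^{Lt}t^{-\nu}$. This is log-convex in $t$, so it is largest at an endpoint, where it is $O(b^{-\nu}/\delta)$.
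- On $[1,\infty)$, (3) gives $O(b^{-\nu}/\delta)$.

Hence
$$\mathcal E_{D,\delta}(Z)=O\big(\sqrt{L/D}+(D/\delta)^{1/\nu}/D\big),\tag{12}$$
and solving for $D$ completes the proof. ∎

## D Remarks and Comparisons to Earlier Work

**Cheng et al. (2023).** By the proof of Corollary 1.3(b), the cubic logarithm in (1) corresponds to Gevrey order $3/2$, a larger class than the analytic kernels.

That paper also suggests that bounded relative variance, $\sup_x\operatorname{Var}Y_x<\infty$, is necessary for a relative error guarantee. It is not. For Matérn kernels with $1<\nu<2$, Fatou's lemma gives $\operatorname{Var}Y_{tu}\to\infty$ as $t\to0$, yet $D_K$ is finite. For instance, $\nu=3/2$ gives $D_K=\Theta(\varepsilon^{-2}\log\frac n\delta+\varepsilon^{-3}\delta^{-2})$. The Berry–Esseen remainder in their lower bound is not uniform over pairs, which explains the difference.

Their clustering theorem also covers other powers of the distance, whereas Theorem 1.4 concerns $k$-means only.

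**Dutta & Dutta (2026b).** For Gaussian scale mixtures on manifolds, they prove that $\mathbb ES<\infty$ is necessary and sufficient for relative error. The first statement of Corollary 1.3(d) is the counterpart for general kernels. They also truncate the scale $S$, as we do in Theorem 1.6. Their quantitative lower bound concerns the manifold dimension and $\varepsilon$ at constant confidence.

Applied to $n$ points and a Matérn kernel, their upper bound is independent of $d$. It contains a term at least as large as $(\varepsilon^{-1}\log\frac n\delta)^{\nu/(\nu-1)}\delta^{-1/(\nu-1)}$. Corollary 1.3(e) removes the logarithm for each fixed $d$. For $\nu>2$ we have $T=\Theta((D/\delta)^{1/\nu})$. So Theorem 1.6, with (12) in dimension one, gives for small $\varepsilon$ and $\delta$
$$D_K=\Theta\Big(\varepsilon^{-2}\log\frac n\delta+\Big(\frac{\min\{d,\log n\}}\varepsilon\Big)^{\nu/(\nu-1)}\delta^{-1/(\nu-1)}\Big),$$
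with constants depending only on $\nu$.

Their guarantees for whole manifolds are not implied by ours. For mixtures with $\mathbb ES<\infty=\mathbb ES^2$, our bounds are sharp for each fixed $d$, and uniformly in $d$ for one pair. We do not determine the joint dependence on $n$ and $d$ in that case.
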